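# When the Logspline Likelihood under Censoring and Truncation Has Only One Stationary Point

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The log-likelihood of a logspline model need not be concave when data are censored. We show that it nevertheless has no false maxima under broad conditions, provided that the slope of the log-density beyond the last knot is a free parameter. For right-censored data every stationary point is a global maximum, whatever the sample and the knots. For left-truncation combined with right-, left- and interval-censoring, we assume independent follow-up that ends by the last knot, a bounded log-density, and positive lower bounds on the chance of exact observation and on the lengths of the censoring intervals. Then, outside an event of exponentially small probability, the likelihood has at most one stationary point, the global maximum, simultaneously for all knot sequences finer than a fixed mesh. With a suitable number of equally spaced knots this point exists and attains the complete-data rate of convergence over Besov spaces with $p\ge2$. For $p>2$ it also estimates the distribution function efficiently. Two examples mark the limits of these results. Natural cubic splines can have two local maxima under right-censoring, and for current status data cubic splines have many regions in which ascent is trapped.

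*Key words:* Besov space, efficiency, global maximum, interval-censoring, left-truncation, non-concave likelihood, right-censoring

## 1. Introduction

This paper studies the full likelihood of logspline models for censored and truncated data. Let $X_1,\dots,X_n$ be positive lifetimes. The $i$th case enters the study at time $T_i\ge0$, and is in the sample only because $X_i>T_i$. Either $X_i$ is observed exactly, and we put $L_i=R_i=X_i$, or it is known to lie in $A_i=[L_i,R_i)$, where $T_i\le L_i<R_i\le\infty$. For a density $f$ with survivor function $S_f$, the normalized log-likelihood is

$$l(f)=\frac1n\Big\{\sum_{\rm exact}\log f(X_i)+\sum_{\rm censored}\log P_f(A_i)-\sum_{i=1}^n\log S_f(T_i)\Big\}.\tag{1.1}$$

In a logspline model $\log f$ is a polynomial spline. For complete data $l$ is concave in the coefficients, and the theory of Stone (1990), Barron & Sheu (1991) and Huang (2001) rests on concavity. The recent results of Hou *et al.* (2026) also concern complete data. Kooperberg & Stone (1992) proposed maximizing the likelihood for right-, left- and interval-censored data, where concavity is lost. Koo *et al.* (1999) pointed to two resulting difficulties: theory is hard to obtain, and an algorithm may miss the global maximum. They therefore replaced (1.1) by a concave criterion based on the product-limit estimator, which is available for left-truncated and right-censored data. For such data one can also recover concavity by modelling the log-hazard instead, as in Kooperberg *et al.* (1995).

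Uniqueness for censored likelihoods is classical in location-scale families that become concave after a change of parameters (Olsen, 1978; Burridge, 1981). General sieve theory (Shen, 1997) presupposes a nearly global maximizer, and the guarantees for the EM algorithm in Balakrishnan *et al.* (2017) require a good starting value. Dümbgen *et al.* (2014) use the EM algorithm for the related problem of censored log-concave densities. Zilberstein *et al.* (2026) show that the population likelihood of a truncated Cox model has one stationary point when the baseline hazard is known, and can have false optima when it is not. We know of no earlier global result for (1.1) in logspline models with censoring.

Here both difficulties are resolved for models whose linear tail has a free slope. Theorem 1 shows that under right-censoring every stationary point is a global maximum, with no assumptions on the sample or the knots. Theorem 3, the main result, allows left-truncation together with all three kinds of censoring, under conditions (A1)–(A3) of section 3. The essential condition is that exact observation is possible at every time. The theorem holds simultaneously for all sufficiently fine knot sequences, and so covers knots chosen from the data. The coefficients are unrestricted. Theorem 4 gives rates of convergence and efficiency for equally spaced knots.

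The main idea is to attach to each density a fitted risk function. A stationary point whose fitted risk function is positive is the global maximum. The likelihood equations of a spline model are local, and we show that they force this positivity, even though nothing is known in advance about the size or smoothness of a solution.

Section 2 defines the models and gives the finite-sample results. Section 3 contains the asymptotic results, and section 4 their consequences for computation. Two negative examples are given in section 5. The theorems are proved in section 6.

## 2. Logspline densities

The time scale is chosen so that the last knot is 1. The letters $M$ and $c$ denote positive constants that do not depend on $n$ and may change from line to line. Sample averages are denoted by $P_n$. We write $\lambda_f=f/S_f$, $\Lambda_f=-\log S_f$ and $\Lambda_f(A)=\int_A\lambda_f$.

### 2.1. Logspline densities with a free tail

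Let $G$ be a finite-dimensional linear space of continuous piecewise polynomials on $[0,\infty)$ that are linear on $[1,\infty)$, and suppose that $G$ contains the constants. The corresponding model consists of the densities $f$ with $\log f\in G$. Such an $f$ is *stationary* if the derivative of $l$ along $fe^{\epsilon h}/\int fe^{\epsilon h}$ vanishes at $\epsilon=0$ for every $h\in G$. Kooperberg & Stone (1992) take $G$ to be a space of natural cubic splines.

Our main model is the following. Let $\mathscr S$ be a space of splines of order $q\ge2$ on $[0,1]$, with arbitrary interior knots of multiplicity less than $q$, and let $B_1,\dots,B_J$ be its B-spline basis. The *free-tail model* is obtained when $G$ consists of all continuous functions that belong to $\mathscr S$ on $[0,1]$ and are linear on $[1,\infty)$. Its conditional densities on $[0,1]$ form the usual logspline family, and $S_f(1)$ is a free parameter. We parametrize it by $\theta\in\mathbb R^J$:

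$$f(x;\theta)=\frac{e^{s(x)}}{1+\int_0^1e^s},\quad 0\le x\le1,\qquad s=\sum_k\theta_kB_k.$$

The hazard beyond 1 is then the constant $e^{s(1)}$. We write $l(\theta)$, $\lambda_\theta$, and so on.

### 2.2. The fitted risk function

Let $N(t)$ be the proportion of the sample that is observed exactly and does not exceed $t$. Put $\varphi(u)=1/(e^u-1)$, with $\varphi(\infty)=0$. Define

$$W_f(t)=P_n\Big\{\frac{I(T\le t)}{S_f(T)}-\frac{I(t\in A)}{P_f(A)}\Big\},\qquad Z_f=S_fW_f,$$

$$H_f(t)=N(t)-\int_0^tW_ff=N(t)-\int_0^tZ_f\,d\Lambda_f,$$

$$Y_f(t)=P_n\{I(T\le t<L)-\varphi(\Lambda_f(A))I(t\in A)\}.$$

Terms involving $A$ are omitted for exact cases. We call $Z_f$ the *fitted risk function*. It satisfies $Z_f\le1$, but it may be negative. The function $W_f$ is the one that occurs in the self-consistency and Kuhn–Tucker conditions for the nonparametric maximum likelihood estimator (Turnbull, 1976; Gentleman & Geyer, 1994).

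Differentiating (1.1) shows that $f$ is stationary if and only if

$$\int_0^\infty h\,dH_f=0\quad\text{for all }h\in G.\tag{2.1}$$

For constant $h$ this holds for every $f$.

**Lemma 1**

*Let $f$ and $g$ be densities whose logarithms are bounded on $[0,1]$ and linear on $(1,\infty)$. Put $\kappa(a,b)=b-a-a\log(b/a)$, which is positive unless $a=b$. Then*

$$Z_f=Y_f+H_f\tag{2.2}$$

*and*

$$l(g)-l(f)\le\int_0^\infty\log(g/f)\,dH_f-\int_0^\infty Z_f\,\kappa(\lambda_f,\lambda_g)\,dt.\tag{2.3}$$

*Equality holds in (2.3) if no censoring interval is bounded.*

*Proof.* Write $\varphi=\varphi(\Lambda_f(A))$, so that $S_f(L)/P_f(A)=1+\varphi$ and $S_f(R)/P_f(A)=\varphi$. After multiplication by $n$, both sides of (2.2) jump by 1 at each $T$, by $-1-\varphi$ at each censored $L$, and by $\varphi$ at each finite censored $R$. They agree at 0, and between jumps both have derivative $-Z_f\lambda_f$. This proves (2.2).

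Let $h=\log(g/f)$ and $V=\Lambda_g-\Lambda_f$. Since $h=\log(\lambda_g/\lambda_f)-V$, we have

$$Z_f\,\kappa(\lambda_f,\lambda_g)=W_f(S_fV)'-hW_ff.$$

Let $I_c$ indicate a censored case and $I_b$ a censored case with $R<\infty$. Then

$$\int W_f(S_fV)'=P_n[-V(T)+I_cV(L)-I_b\varphi\,\{V(R)-V(L)\}].$$

With $\chi(u)=\log(1-e^{-u})$ we also have

$$l(g)-l(f)=\int h\,dN+P_n[V(T)-I_cV(L)+I_b\{\chi(\Lambda_g(A))-\chi(\Lambda_f(A))\}].$$

Add the last two equations. Since $\chi$ is concave and $\chi'=\varphi$, (2.3) follows. ∎

For complete data, (2.3) at a stationary point is the Pythagorean identity used by Barron & Sheu (1991). The passage from densities to hazards is in the spirit of Efron & Johnstone (1990).

Say that *follow-up ends at* 1 if all $T_i$ and all exact observations are less than 1, and all finite $L_i$ and $R_i$ are at most 1. In the free-tail model we then have

$$\partial l/\partial\theta_k=\int_0^1B_k\,dH_\theta\tag{2.4}$$

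and, for all $\theta$ and $\theta^*$,

$$l(\theta^*)\le l(\theta)+\nabla l(\theta)\cdot(\theta^*-\theta)-\int_0^1Z_\theta\,\kappa(\lambda_\theta,\lambda_{\theta^*})\,dt.\tag{2.5}$$

To obtain (2.5), apply lemma 1 with $g$ equal to $f(\cdot;\theta^*)$ on $[0,1]$ and proportional to $f(\cdot;\theta)$ beyond 1. The likelihood depends on the tail only through its mass, so $l(g)=l(\theta^*)$.

By the differentiation formula for B-splines (de Boor, 1978), for any $q$ consecutive interior knots there is a $k$ such that $p=-(B_1+\dots+B_k)'$ is a probability density on the interval that they span. Also $\sum_kB_k=1$. Integration by parts in (2.4) gives

$$\Big|\int pH_\theta\Big|\le|\nabla l(\theta)|_1,\qquad|H_\theta(1)|\le|\nabla l(\theta)|_1,\tag{2.6}$$

where $|\cdot|_1$ is the sum of the absolute values of the entries.

### 2.3. Uniqueness and existence in finite samples

Say that a case *outlives* 1 if $L_i>1$, or if it is censored with $L_i=1$.

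**Theorem 1**

*Suppose that all $T_i=0$ and that every observation is exact or right-censored. Suppose that $G$ contains a non-decreasing function $B$, not constant on $[1,\infty)$, with*

$$P_nB(L)\ge B(1).\tag{2.7}$$

*Then every stationary point is a global maximum. If some case outlives 1, there is at most one stationary point.*

Condition (2.7) holds for every sample when $G$ contains $(x-1)_+$, and so in particular for the free-tail model. For natural cubic splines with knots $t_1<\dots<t_K=1$, it holds if $P_n(L-1)_+\ge1-t_{K-2}$. To see this, take the convex $B\in G$ that vanishes up to $t_{K-2}$ and has slope one beyond 1.

Under truncation, a condition that can be checked by counting is sufficient. For $0\le t<1$ let $t^+$ be the $q$th knot in $(t,1)$, counted with multiplicity, or 1 if there are fewer than $q$.

**Theorem 2**

*Consider the free-tail model for left-truncated and right-censored data whose follow-up ends at 1. If*

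$$\#\{i:T_i\le t<L_i\}>\#\{i:t<L_i<t^+\}\quad\text{for }0\le t<1,$$

*then there is at most one stationary point, and such a point is the global maximum.*

**Lemma 2**

*Consider the free-tail model and any data of the form described in section 1. Suppose that the interior of each knot interval of $[0,1]$ contains $q-1$ distinct exact observations, and that some case $j$ with $T_j<1$ outlives 1. Then $l(\theta)\to-\infty$ as $|\theta|\to\infty$, so that the maximum is attained.*

*Proof.* Censored cases contribute non-positive terms, and $\log\beta-\beta x$ is bounded above in $\beta$ for $x>0$. Hence $nl(\theta)$ is at most a constant plus the concave function

$$\sum_{{\rm exact},\,X_i\le1}\Big\{s(X_i)-\log\Big(1+\int_{T_i}^1e^s\Big)\Big\}-\log\Big(1+\int_{T_j}^1e^s\Big).$$

Its asymptotic slope in the direction $b\in\mathscr S$ is $\sum\{b(X_i)-m(T_i)\}-m(T_j)$, where $m(t)=\max(0,\max_{[t,1]}b)$. No term is positive. If all vanish, then $b'$ has $q-1$ zeros in each knot interval, so $b$ is constant. The constant is non-negative by the first terms and non-positive by the last. Thus the slope is negative for every $b\ne0$, which proves the lemma. ∎

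## 3. Asymptotic results

From now on the free-tail model is used, except in section 5.1. Each case has a random *plan*, independent of its lifetime $X$. The plan consists of times $0\le T<C\le1$ and a finite partition of $[T,C)$ into intervals $[a,b)$, each of which is either monitored or unmonitored.

If $X$ falls in a monitored interval, it is observed exactly. If it falls in an unmonitored interval, that interval is recorded. If $X\ge C$, then $[C,\infty)$ is recorded. The sample consists of $n$ independent cases drawn conditionally on $X>T$. We assume that

**(A1)** $X$ has a density $f_0$ whose logarithm is bounded on $[0,1]$, and $P(X>1)>0$;

**(A2)** $\inf_{0\le t<1}P(t\text{ is monitored})>0$; and

**(A3)** every unmonitored interval has length at least some constant $d>0$.

The law of the plan is otherwise arbitrary and may have atoms. The proportion of exact observations may be any positive number, however small. Left-truncated and right-censored data, restricted to $[0,1]$, correspond to plans with one monitored interval. In that case (A3) is vacuous, and (A2) follows from the condition of Koo *et al.* (1999) on the risk function. Doubly censored and partly interval-censored data are also covered, subject to (A2) and (A3).

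**Theorem 3**

*If (A1)–(A3) hold, there are positive constants $\delta$, $c$ and $M$, depending only on the laws of $X$ and of the plan, such that the following holds with probability at least $1-Me^{-cn}$. For every order $q\ge2$, every knot sequence whose knot intervals in $[0,1]$ are shorter than $\delta/q$, and every $\theta$ with $|\nabla l(\theta)|_1\le\delta$,*

$$l(\theta^*)\le l(\theta)+\nabla l(\theta)\cdot(\theta^*-\theta)-c\int_0^1\kappa(\lambda_\theta,\lambda_{\theta^*})\,dt\quad\text{for all }\theta^*\in\mathbb R^J.\tag{3.1}$$

*In particular, each of these models has at most one stationary point, and such a point is the global maximum. It exists whenever the conditions of lemma 2 hold.*

Thus, although $l$ need not be concave, it lies below each of its tangent planes of small slope.

Let $\|\cdot\|_2$ and $\|\cdot\|_\infty$ be the norms on $[0,1]$, and put

$$\Delta=\inf_{s\in\mathscr S}\|\log f_0-s\|_2,\qquad\gamma=\inf_{s\in\mathscr S}\|\log f_0-s\|_\infty.$$

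**Theorem 4**

*Suppose that (A1)–(A3) hold and that $f_0$ is continuous on $[0,1]$. Let $q$ be fixed and the knots simple and equally spaced, with $J\to\infty$ and $J\log J/n\to0$. With probability tending to one there is exactly one stationary point $\hat f$, and*

$$\|\log\hat f-\log f_0\|_2^2=O_P(\Delta^2+J/n),$$

$$\|\log\hat f-\log f_0\|_\infty=O_P\big(\gamma+\sqrt{J\log J/n}\big).$$

*Suppose also that $\gamma/J=o(n^{-1/2})$, and let $\hat F$ and $F_0$ be the distribution functions of $\hat f$ and $f_0$. Then $\sqrt n(\hat F-F_0)$ converges weakly to a Gaussian process on $[0,1]$. Moreover, each $\hat F(t)$, $0\le t\le1$, is asymptotically efficient in the model in which $f_0$ and the law of the plan are unknown.*

*Remark 1.* Let $\log f_0$ belong to the Besov space $\mathscr B_{\alpha pp'}$ on $[0,1]$, with $2\le p\le\infty$ and $1/p<\alpha<q-1+1/p$. For dyadic knots, $\Delta=O(J^{-\alpha})$ and $\gamma=O(J^{-\alpha+1/p})$ (DeVore & Popov, 1988). Take $J\asymp n^{1/(2\alpha+1)}$. By theorem 4 and lemma 1 of Barron & Sheu (1991), the Kullback–Leibler distance between the true and fitted conditional densities on $[0,1]$ is $O_P(n^{-2\alpha/(2\alpha+1)})$. This is the optimal rate for complete data (Koo & Kim, 1996). Koo *et al.* (1999) obtained it for their estimator under left-truncation and right-censoring, for $\alpha>1/2$.

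*Remark 2.* If $p>2$, the same $J$ satisfies $\gamma/J=o(n^{-1/2})$. One fit is then rate optimal for the density and efficient for the distribution function. For the unsmoothed maximum likelihood estimator with partly interval-censored data, see Huang (1999).

*Remark 3.* The mesh in theorem 3 need not shrink with $n$, and there is no upper limit on the number of knots. The proof does not give a numerical value for $\delta$.

## 4. Practical implementation

For right-censored data, the natural cubic spline model needs only one more basis function, $(x-t_K)_+$, where $t_K$ is the last knot. By theorem 1, any solution of the likelihood equations is then a global maximum, at every stage of stepwise knot addition and deletion.

Suppose that lemma 2 and one of the uniqueness statements apply. The upper level sets of $l$ are then compact and there is exactly one stationary point. Hence every ascent algorithm whose limit points are stationary, such as gradient ascent with a backtracking line search, converges to the global maximum from every starting value.

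A fitted model can also be checked directly, for any $G$ and any data of the form described in section 1. Since $\kappa(\lambda_f,\lambda_g)$ is constant beyond 1, lemma 1 shows that a stationary $f$ is a global maximum if

$$W_f\ge0\text{ on }[0,1)\quad\text{and}\quad\int_1^\infty Z_f\,dt\ge0.\tag{4.1}$$

The step function $W_f$ is a cumulative sum of reciprocals of probabilities that are already computed in evaluating the likelihood.

## 5. Examples

### 5.1. A constrained tail can produce two local maxima

Condition (2.7) cannot simply be dropped. Take natural cubic splines on $[0,\infty)$ with knots $1$, $1+k$ and $1+2k$; here time is not rescaled. Let $\nu=k^4$ cases be observed exactly at 1, and let one case be right-censored at $1+2k$. Put

$$B(x)=\frac{(x-1)_+^3-2(x-1-k)_+^3+(x-1-2k)_+^3}{6k^2},\qquad D(x)=x-B(x).$$

The model is $f=\exp\{-aD-\beta B-\psi(a,\beta)\}$, with $a\in\mathbb R$ and $\beta>0$, and

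$$nl=-a(\nu+1+k)-\beta k-\log\beta-(\nu+1)\psi(a,\beta).$$

This function is strictly concave in $a$. It also tends to $-\infty$ at the boundary of the parameter space. Indeed, for $\beta\le1$ it is at most $\nu\log f(1)$, and $f(1)\to0$ as $|a|\to\infty$ or $\beta\to0$. For $\beta\ge1$ it is at most the concave log-likelihood that treats all cases as exact. The latter has compact upper level sets, because $aD+\beta B$ has derivatives $a$ and $\beta$ at the two observed values, and so cannot be minimal at both unless it vanishes.

Let $k\to\infty$. We have $D(x)\ge x/2$ on $[0,1+2k]$ and $0\le k^2B\le(x-1)_+^3/6$. Uniformly for $1/2\le a\le2$ and $k^{-3}\le\beta\le1$, the contributions from $x>1+2k$ are exponentially small, and dominated convergence gives

$$E_fD\to1/a,\qquad k^2E_fB\to e^{-a}/a^3.$$

For these $\beta$ the maximizing $a$ therefore tends to 1, and the profile log-likelihood has derivative

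$$-k-1/\beta+k^2\{e^{-1}+o(1)\}.$$

This is negative at $\beta=k^{-3}$ and positive at $\beta=1$. For large $k$ there is thus one local maximum with $\beta<k^{-3}$ and another with $\beta>1$.

### 5.2. Current status data

Without exact observations the conclusion of theorem 3 gives way to a very different picture. For current status data, $T=0$ and one observes only an inspection time $C$, independent of $X$, and whether $X<C$.

**Theorem 5**

*Consider current status data. Suppose that (A1) holds and that $C$ has a density on $(0,1)$ that is bounded away from zero and infinity. Use the free-tail model with cubic splines and simple, equally spaced knots, where $J\ge5$ is odd and $J^3\log n/n\to0$. With probability tending to one, $\mathbb R^J$ contains at least $n^{(J-3)/8}$ disjoint non-empty open sets, each with the following properties:*

*(i) no continuous path along which $l$ is non-decreasing leaves the set;*

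*(ii) for every $\theta$ in the set, the conditional distribution on $[0,1]$ puts mass at least $1-1/n$ on a set of length at most $MJ\log n/n$.*

Dyadic cubic spline spaces have odd dimension. The theorem does not assert that $l$ attains a maximum in these sets, since ascent within them may diverge.

## 6. Proofs

*Proof of theorem 1.* Let $f$ be stationary, and let $\beta>0$ be the slope of $B$ beyond 1. Here $Y_f(t)=P_nI(t<L)$. By (2.2), $H_f$ decays exponentially, so (2.1) and integration by parts give $\int B'H_f=0$. Hence $\int B'Z_f=P_nB(L)-B(0)$, or

$$\beta\int_1^\infty Z_f=P_nB(L)-B(1)+\int_0^1B'(1-Z_f)\ge0.\tag{6.1}$$

The function $W_f$ is non-increasing, so (6.1) forces $W_f(1)\ge0$. Thus (4.1) holds, and $f$ is a global maximum.

If a case is censored at 1, then $W_f$ jumps down at 1, so $W_f>0$ on $[0,1)$. If some $L_i>1$, the inequality in (6.1) is strict, with the same consequence. Indeed, $P_nB(L)>B(1)$ if $B(0)=B(1)$, and otherwise the last integral is positive because $Z_f<1$ on $(0,1]$. By lemma 1, any other maximizer has the same hazard as $f$ on $[0,1)$. Hazards in the model are continuous, and constant beyond 1, so it equals $f$. ∎

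*Proof of theorem 2.* Let $\theta$ be stationary. By (2.5) it suffices to show that $Z_\theta>0$ on $[0,1)$. Suppose that $Z_\theta(t)\le0$. For $t<u<t^+$, the definition of $W_\theta$ and the counting condition give

$$Z_\theta(u)\le P_nI(t<T\le u)=Y_\theta(u)-Y_\theta(t)+P_nI(t<L\le u)\le Y_\theta(u)-1/n.$$

So $H_\theta\le-1/n$ on $(t,t^+)$. If $t^+<1$, this contradicts the first part of (2.6). If $t^+=1$, it contradicts the second, because $H_\theta$ is continuous at 1. ∎

Now assume (A1)–(A3), and write $S_0$, $\lambda_0$ and $\Lambda_0$ for the true functions. Put

$$w(t)=P(t\text{ is monitored})/P(X>T),\qquad y_0=wS_0.$$

Then $y_0\ge c_0>0$ on $[0,1)$, and

$$EN(t)=\int_0^ty_0\,d\Lambda_0,\qquad EY_{f_0}(t)=y_0(t).\tag{6.2}$$

For the second identity, condition on the plan. If $t$ lies in an unmonitored interval $A=[a,b)$, the expectations of the two terms of $Y_{f_0}(t)$ cancel, because $\varphi(\Lambda_0(A))P_{f_0}(A)=S_0(b)$.

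The *discrepancy* of a sample is the largest absolute difference between the empirical and true probabilities that $(T,L,R)$ lies in a product of intervals and that the case is of a given type, exact or censored. These events form a Vapnik–Chervonenkis class. For each $\delta>0$, the discrepancy therefore exceeds $\delta$ with probability at most $Me^{-cn}$. See van der Vaart & Wellner (1996) for this and the other empirical process facts used below.

The next lemma is deterministic and does not involve splines.

**Lemma 3**

*For every $\eta>0$ there is a $\delta>0$ with the following property. Consider a sample from the model of section 3 with discrepancy at most $\delta$, and a density $f$ as in lemma 1. Suppose that $|H_f(1)|\le\delta$, and that every open subinterval of $(0,1)$ of length $\delta$ contains a point where $H_f\le\delta$ and a point where $H_f\ge-\delta$. Then*

$$\sup_{[0,1]}|\Lambda_f-\Lambda_0|\le\eta,\qquad\sup_{[0,1)}|Z_f-y_0|\le\eta.$$

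*Proof.* Take any sequence of samples and densities that satisfy the hypotheses with $\delta\to0$. We must show that both suprema tend to zero. We drop the subscript $f$ from $H$, $Z$ and $\Lambda$.

By (6.2), $N\to\int_0^\cdot y_0\,d\Lambda_0$ and $Y_{f_0}\to y_0$ uniformly. For the latter, note that $\varphi(\Lambda_0(A))$ is a bounded, uniformly continuous function of $(L,R)$ on $\{d\le R-L,\ R\le1\}$. It is therefore a uniform limit of step functions on rectangles.

*Step 1: the weights are bounded.* Let $I\subset[0,1]$ be an interval of length greater than $2\delta$. Choose $t\in I$ within $\delta$ of its left end with $H(t)\ge-\delta$, and $u\in I$ within $\delta$ of its right end with $H(u)\le\delta$. Then, uniformly in $I$,

$$\int_t^uZ\,d\Lambda=N(u)-N(t)-H(u)+H(t)\ge\int_Iy_0\,d\Lambda_0-o(1).\tag{6.3}$$

Since $Z\le1$, (A3) gives $\Lambda(A)\ge c$ for all censoring intervals, eventually. Hence $\varphi(\Lambda(A))\le M$.

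Fix a small $\epsilon>0$. Partition $[0,1)$ into finitely many cells $[a,b)$ such that each of $T$, $L$ and $R$ falls in the open interval $(a,b)$ with probability at most $\epsilon$. Large atoms are placed at the ends of cells. Below, $O(\epsilon)$ denotes a bound that holds eventually along the sequence, with a constant that depends neither on $\epsilon$ nor on the partition.

On each cell the total variations of $N$, $Y_f$ and $Y_{f_0}$ are $O(\epsilon)$. By (2.2), $dZ=d(Y_f+N)-Z\,d\Lambda$. Solving this equation gives

$$Z(t)=Z(a)e^{-\{\Lambda(t)-\Lambda(a)\}}+O(\epsilon),\qquad a\le t<b.\tag{6.4}$$

*Step 2: $H\to0$ uniformly.* We first show that $Z(a)\ge-O(\epsilon)$ for each cell. Choose $K$ with $\varphi(K)=c_0/2$.

Suppose that $\Lambda([a,b))<K$. By (6.3), $Z$ is positive somewhere in the cell, and (6.4) gives $Z(a)\ge-e^KO(\epsilon)$.

Suppose instead that $\Lambda([a,b))\ge K$. A censoring interval that meets the cell either has an end in $(a,b)$ or contains the cell. In the second case its weight is at most $c_0/2$. Since $P_nI(T\le t<L)\ge Y_{f_0}(t)\ge c_0-o(1)$, we get $Y_f\ge c_0/2-O(\epsilon)$ throughout the cell. At a point of the cell where $H\ge-\delta$, the same lower bound holds for $Z$. For small $\epsilon$, (6.4) then gives $Z(a)>0$.

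It now follows from (6.4) that $Z(u)\le Z(t)+O(\epsilon)$ for $t\le u$ in the same cell. By (2.2),

$$H(u)\le H(t)+O(\epsilon)\tag{6.5}$$

for such $t$ and $u$. The jumps of $H$ are those of $N$, which tend to zero. Eventually $\delta$ is shorter than every cell, so (6.5) holds whenever $0\le t\le u\le\min(t+\delta,1)$.

Within distance $\delta$ to the left of any point there is a point where $H\le\delta$; near 0 we use $H(0)=0$. Within distance $\delta$ to its right there is a point where $H\ge-\delta$; near 1 we use $H(1)$. Thus $\sup_{[0,1]}|H|=O(\epsilon)$. Since $\epsilon$ is arbitrary, $H\to0$ uniformly on $[0,1]$.

*Step 3: $\Lambda\to\Lambda_0$ uniformly.* Since $\varphi$ is decreasing,

$$\int_0^1(Y_f-Y_{f_0})\,d(\Lambda-\Lambda_0)=P_nI_b\{\varphi(\Lambda_0(A))-\varphi(\Lambda(A))\}\{\Lambda(A)-\Lambda_0(A)\}\ge0.\tag{6.6}$$

For the $j$th cell $I_j$, put

$$x_j=\Lambda(I_j),\qquad x_{0j}=\Lambda_0(I_j),\qquad\nu_j=\int_{I_j}y_0\,d\Lambda_0.$$

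Then $0<c_0x_{0j}\le\nu_j\le\epsilon$. By step 2, $\int_{I_j}Z\,d\Lambda=\nu_j+o(1)$, so that $x_j\ge\nu_j-o(1)$. Also $Z=Y_f+o(1)$. Since $Y_f$ and $Y_{f_0}$ vary by $O(\epsilon)$ on $I_j$, we have there

$$Y_f=\nu_j/x_j+O(\epsilon),\qquad Y_{f_0}=\nu_j/x_{0j}+O(\epsilon).$$

Substitution in (6.6) gives

$$c_0\sum_j\frac{(x_j-x_{0j})^2}{x_j}\le\sum_j\frac{\nu_j(x_j-x_{0j})^2}{x_jx_{0j}}\le O(\epsilon)\{1+\Lambda(1)\}.$$

By the Cauchy–Schwarz inequality, $\sum_j|x_j-x_{0j}|\le O(\sqrt\epsilon)\{1+\Lambda(1)\}$. Since $\Lambda(1)=\sum x_j$, a small $\epsilon$ shows that $\Lambda(1)$ is bounded, and then $\sum_j|x_j-x_{0j}|=O(\sqrt\epsilon)$. Monotonicity and $x_{0j}\le\epsilon/c_0$ give $\sup|\Lambda-\Lambda_0|=O(\sqrt\epsilon)$.

Thus $\Lambda\to\Lambda_0$ uniformly. Consequently $Y_f-Y_{f_0}\to0$, and $Z=Y_f+H\to y_0$, uniformly on $[0,1)$. ∎

*Proof of theorem 3.* Take $\delta$ from lemma 3 with $\eta=c_0/2$, and suppose that the discrepancy is at most $\delta$. This event does not depend on the spline space. Every open subinterval of $(0,1)$ of length $\delta$ contains $q$ consecutive knots. If $|\nabla l(\theta)|_1\le\delta$, the hypotheses of lemma 3 therefore follow from (2.6). Hence $Z_\theta\ge c_0/2$ on $[0,1)$, and (2.5) gives (3.1). The hazard on $[0,1]$ determines $\theta$, so at a stationary $\theta$ we have $l(\theta^*)<l(\theta)$ for all $\theta^*\ne\theta$. This completes the proof. ∎

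*Proof of theorem 4.* Condition (A2) implies $P(C=1)>0$. Since $J\log J/n\to0$, the conditions of lemma 2 hold with probability tending to one. Existence and uniqueness then follow from theorem 3. Use hats for quantities evaluated at $\hat f$, and put

$$\xi=\|\hat\Lambda-\Lambda_0\|_\infty,\quad\zeta=\|\hat H\|_\infty,\quad\omega=\sup_{[0,1)}|\hat W-w|,\quad r_p=\|\log\hat f-\log f_0\|_p.$$

By lemma 3, $\xi$ and $\omega$ are $o_P(1)$. The inequalities below hold with probability tending to one.

*Step 1: the density.* The likelihood equations are

$$\int_0^1b\hat f\hat W=\int_0^1b\,dN,\qquad b\in\mathscr S.\tag{6.7}$$

Hold the positive function $\hat W$ fixed. Then (6.7) says that $\log\hat f$ is the unique stationary point in $\mathscr S$ of the strictly concave function $s\mapsto\int s\,dN-\int e^s\hat W$.

Choose $s^*\in\mathscr S$ with $\|\log f_0-s^*\|_\infty=\gamma$. For $s=s^*+\sum u_kB_k$, the equations read $\Gamma u=z-\rho(u)$, where

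$$\Gamma_{jk}=J\int B_jB_ke^{s^*}\hat W,\qquad z_k=J\Big(\int B_k\,dN-\int B_ke^{s^*}\hat W\Big),$$

and $\rho$ is continuous with $|\rho(u)|_\infty\le M|u|_\infty^2$ for $|u|_\infty\le1$. By Bernstein's inequality,

$$|z|_\infty\le M(\gamma+\omega)+O_P(\sqrt{J\log J/n})=o_P(1).$$

The matrix $\Gamma$ has fixed bandwidth. By the stability of the B-spline basis, its eigenvalues are bounded away from zero and infinity. The entries of the inverse of such a matrix decay exponentially away from the diagonal, uniformly in $J$ (Demko, 1977). Hence $\Gamma^{-1}$ is bounded in the maximum norm, and Brouwer's theorem gives a solution with $|u|_\infty\le M|z|_\infty$. Therefore

$$r_\infty\le M\omega+O_P(\gamma+\sqrt{J\log J/n})=o_P(1).\tag{6.8}$$

Next write $\hat f-f_0=\tilde f\log(\hat f/f_0)$, where $\tilde f$ lies between $\hat f$ and $f_0$. By (6.7),

$$\int b\tilde f\hat W\log(\hat f/f_0)=\int b\,d(N-EN)+\int bf_0(w-\hat W).$$

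Expansion in an orthonormal basis of $\mathscr S$ bounds the first term on the right by $\|b\|_2O_P(\sqrt{J/n})$, uniformly in $b$. Take $b$ to be $\log\hat f$ minus the best $L_2$ approximation to $\log f_0$. This gives

$$r_2\le M\omega+O_P(\Delta+\sqrt{J/n}).\tag{6.9}$$

*Step 2: the function $\hat H$.* By (2.6), $\hat H$ takes a non-negative and a non-positive value within $M/J$ of every point. So $\zeta$ is at most the largest absolute increment of $\hat H$ over an interval of length at most $M/J$. Now $d\hat H=d(N-EN)+(wf_0-\hat W\hat f)\,dt$, and $\sqrt n(N-EN)$ is asymptotically equicontinuous. Hence

$$\zeta\le o_P(n^{-1/2})+M\omega/J+M\min(r_2/\sqrt J,\ r_\infty/J).\tag{6.10}$$

The process $Y_{f_0}$ is an average of independent functions of uniformly bounded variation. Therefore $\sup|\hat Y-y_0|\le M\xi+O_P(n^{-1/2})$, and (2.2) gives

$$\omega\le M(\xi+\zeta)+O_P(n^{-1/2}).\tag{6.11}$$

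*Step 3: the cumulative hazard.* The score of the submodel with hazard $\lambda_0(1+\epsilon v)$ is

$$\dot l(v)=(1-I_c)v(X)-\int_T^Lv\,d\Lambda_0+I_b\,\varphi(\Lambda_0(A))\int_Av\,d\Lambda_0.$$

Thus $P_n\dot l(v)=\int_0^1v\,(dN-Y_{f_0}d\Lambda_0)$. Put

$$Q_n(t,x)=-P_nI_b\,\varphi'(\Lambda_0(A))I(t\in A)I(x\in A),\qquad Q=EQ_n,$$

$$\mathscr Iv(x)=y_0(x)v(x)+\int_0^1Q(t,x)v(t)\,d\Lambda_0(t).$$

Differentiating the log-likelihood twice shows that $E\,\dot l(u)\dot l(v)=\int u\,\mathscr Iv\,d\Lambda_0$.

The kernel $Q$ is non-negative definite, so $\mathscr I\ge c_0$ on $L_2(\Lambda_0)$. Let $v_t=\mathscr I^{-1}I_{[0,t]}$. The integral term in $\mathscr Iv_t$ is a mixture of uniformly bounded multiples of indicators of intervals. Also $y_0$ has bounded variation and is at least $c_0$. Solving $\mathscr Iv_t=I_{[0,t]}$ for its first term shows that the $v_t$ are uniformly bounded and of uniformly bounded variation. Integration by parts then expresses $\sqrt nP_n\dot l(v_t)$ as a bounded linear transform of the empirical process $\sqrt nP_n\dot l(I_{[0,\cdot]})$. It therefore converges weakly to a Gaussian process.

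Let $V=\hat\Lambda-\Lambda_0$. By (2.2), $dN-\hat Yd\hat\Lambda=d\hat H+\hat Hd\hat\Lambda$. Hence, uniformly in $t$,

$$P_n\dot l(v_t)=\int v_t\hat Y\,dV+\int v_t(\hat Y-Y_{f_0})\,d\Lambda_0+O(\zeta).$$

Taylor expansion gives $\hat Y(u)-Y_{f_0}(u)=\int Q_n(u,x)\,dV(x)+O(\xi^2)$. Moreover $E\iint(Q_n-Q)^2=O(1/n)$, and $\|V'\|_\infty=o_P(1)$ by (6.8). We may thus replace $\hat Y$ by $y_0$ in the first integral and $Q_n$ by $Q$ in the second, with error $o_P(\xi+n^{-1/2})$. Since $\int\mathscr Iv_t\,dV=V(t)$, we obtain

$$\sup_t|V(t)-P_n\dot l(v_t)|\le M\zeta+o_P(\xi+n^{-1/2}).\tag{6.12}$$

*Step 4: conclusion.* By (6.12), $\xi\le M\zeta+O_P(n^{-1/2})$. Since $J\to\infty$, (6.10) and (6.11) give $\omega\le Mr_2/\sqrt J+O_P(n^{-1/2})$. By (6.9), $r_2$ and $\omega$ are both $O_P(\Delta+\sqrt{J/n})$. The bound on $r_\infty$ follows from (6.8) and $\Delta\le\gamma$.

If $\gamma/J=o(n^{-1/2})$, then (6.10) gives $\zeta=o_P(n^{-1/2})$. By (6.12), $\hat\Lambda(t)$ is asymptotically linear with influence function $\dot l(v_t)$, uniformly in $t$.

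Parametrize the model by the hazard and by the law of the plan among sampled cases. The function $\dot l(v_t)$ is itself a score, and $E\,\dot l(v_t)\dot l(v)=\int_0^tv\,d\Lambda_0$ is the derivative of $\Lambda(t)$ in the direction $v$. It has mean zero given the plan, so it is orthogonal to the scores for the law of the plan. It is therefore the efficient influence function. The assertions about $\hat F=1-e^{-\hat\Lambda}$ follow by the delta method. ∎

For the proof of theorem 5, write $J=2m+1$, so that there are $K=2m-2$ knot intervals. The extended knots are $t_i=\min\{1,(i-4)_+/K\}$. Define the disjoint windows $U_j=(t_{2j+1},t_{2j+3})$, $1\le j\le m$.

**Lemma 4**

*Let $x_j\in U_j$ for $1\le j\le m$. Arbitrary values at these points can be interpolated in $\mathscr S$. Up to a positive factor, there is exactly one non-zero $h\ge0$ in $\mathscr S$ that vanishes at all the $x_j$. It satisfies $h''(x_j)>0$ and has no other local minimum in $[0,1]$.*

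*Proof.* We use the Schoenberg–Whitney theorem with repeated points (Karlin & Ziegler, 1966). It states that Hermite interpolation in $\mathscr S$ at $z_1\le\dots\le z_J$, with multiplicities at most three, is uniquely solvable if $t_i<z_i<t_{i+4}$ for all $i$. These inequalities hold for the list that contains each $x_j$ twice together with any one further point of $(0,1)$. This proves the first assertion.

It also shows that the splines with double zeros at all $x_j$ form a one-dimensional space. A non-zero member $h$ has no further zero in $(0,1)$ and has $h''(x_j)\ne0$. So we may take $h\ge0$.

The derivative $h'$ changes sign at each $x_j$ and between consecutive ones, hence at least $2m-1=J-2$ times. It has $J-1$ B-spline coefficients. By the variation diminishing property (de Boor, 1978), it has no further sign change and none of its coefficients is zero. In particular it vanishes on no interval, and the last assertion follows. ∎

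*Proof of theorem 5.* Let $c_1<\dots<c_n$ be the inspection times, with $c_0=0$ and $c_{n+1}=1$. Let $z_i$ indicate that the case inspected at $c_i$ has failed. Call $I_i=[c_i,c_{i+1}]$ a *gap*, and a *rise* if $z_i=0$ and $z_{i+1}=1$.

Select $m$ rises as follows. The first is the earliest rise. For $j\ge2$, the $j$th is any rise in the middle half of $U_j$. With probability tending to one, $z_1=0$ and the earliest rise lies in $(0,1/(2K))$, since the first failure is seen at a time $O_P(n^{-1/2})$.

Divide each of the other middle halves into $\lceil n^{1/4}\rceil$ equal pieces. In each piece the expected numbers of zeros in the left half and of ones in the right half are at least $cn^{3/4}/K^2\ge cn^{1/12}$. With probability tending to one, every piece thus contains a rise. There are then at least $n^{(m-1)/4}=n^{(J-3)/8}$ selections. We may also assume that all gaps are shorter than $M\log n/n$.

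The selected rises divide the observations into blocks $0,\dots,m$. Let $p_j$ be the proportion of ones in block $j$, so that $p_0=0$. The other blocks occupy intervals of length at least $c/K$. Uniformly over such intervals $I$, the proportion of ones differs from $E\{F_0(C)\mid C\in I\}$ by $O_P(\sqrt{K\log n/n})=o_P(1/K)$. For adjacent intervals these conditional means differ by at least $c/K$. Hence, with probability tending to one,

$$0<p_1<\dots<p_m<1$$

for every selection. Fix such a sample and one selection.

Let $F^*\in\mathbb R^n$ equal $p_j$ on block $j$, and let $l^*$ be the corresponding value of the log-likelihood. Let $F_\theta$ be the vector of values of the model distribution function at the $c_i$, and let $r_i$ be the derivative of the $i$th term of $nl$ at $F_i^*$. The $r_i$ sum to zero over each block $j\ge1$, so $\sum r_iF_i^*=0$. The functions $\log u$ and $\log(1-u)$ have second derivative at most $-1$. Therefore

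$$nl(\theta)\le nl^*+\sum_{i=0}^n\rho_iP_\theta(I_i)-\tfrac12|F_\theta-F^*|^2,\qquad\rho_i=\sum_{k>i}r_k,\tag{6.13}$$

where $|\cdot|$ is the Euclidean norm. If $I_i$ is a selected rise, then $\rho_i=0$, $\rho_{i-1}=r_i<0$ and $\rho_{i+1}=-r_{i+1}<0$.

Let $E$ be the union of the gaps adjacent to selected rises, and $O$ the union of the remaining unselected gaps. We claim that

$$P_\theta(O)/P_\theta(E)\to0\quad\text{as }F_\theta\to F^*.\tag{6.14}$$

Along a sequence with $F_\theta\to F^*$, we have $P_\theta(E)\to0$, while each selected rise keeps positive mass. So $a=\max s-\min s\to\infty$. Pass to any subsequence along which $(\max s-s)/a$ converges uniformly; the limit is a non-zero $h\ge0$ in $\mathscr S$. For unions of gaps $I$ and $I'$,

$$a^{-1}\log\{P_\theta(I)/P_\theta(I')\}\to\min_{I'}h-\min_Ih.$$

Taking $I'=[0,1]$ shows that $h$ vanishes somewhere in each selected rise. By lemma 4 it has no local minimum in $O$. Its minimum over $O$ is therefore attained at a point bordering $E$, and is strictly larger than its minimum over $E$. This proves (6.14).

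Consequently there is an $\eta>0$ such that, whenever $|F_\theta-F^*|\le\eta$, the sum in (6.13) is non-positive and the selected rises carry at least $1-1/n$ of the mass on $[0,1]$. Set

$$\Omega=\{\theta:|F_\theta-F^*|<\eta,\ nl(\theta)>nl^*-\eta^2/2\}.$$

This set is open and satisfies (ii). It satisfies (i), because (6.13) gives $nl(\theta)\le nl^*-\eta^2/2$ when $|F_\theta-F^*|=\eta$. Different selections have different $F^*$, so the sets are disjoint when the values of $\eta$ are small enough.

It remains to show that $\Omega$ is not empty. Let $x_j$ be the midpoints of the selected rises and let $h$ be as in lemma 4. Choose $b\in\mathscr S$ with

$$e^{b(x_j)}\sqrt{2\pi/h''(x_j)}=(p_j-p_{j-1})/(1-p_m),\qquad1\le j\le m.$$

For $s=-ah+b+\frac12\log a$, Laplace's method gives $F_\theta\to F^*$ as $a\to\infty$. Then $l(\theta)\to l^*$, so $\theta\in\Omega$ for large $a$. This completes the proof. ∎
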